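\documentclass[hidelinks]{siamart190516}

\usepackage{amsmath}
\usepackage{amssymb}

\title{Measure concentration for matrices on subspaces
  and on arbitrary sets of vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\maketitle

\begin{abstract}
Let $A$ be an $(m\times n)$-matrix of rank $m<n$ and let $0<\delta<1$. Yserentant bounded the probability that $\|Ax\|\geq\delta\|A\|\|x\|$ fails for one random direction $x$. We bound the probability that it fails anywhere on a uniformly randomly rotated set. For subspaces of dimension $k$ our bound is explicit and reduces to his for $k=1$. It is nontrivial when $k-1$ is less than a number $d$ determined by $\delta$, $n$, and the singular values, and for $k\leq d$ it is exact up to a factor $O(d^4)$. For an arbitrary set of unit vectors with root mean square Gaussian width $w<\sqrt d$, the probability is at most $\exp(-(\sqrt d-w)^2/2+O(\sqrt m\ln n))$. For orthogonal projections the error term is absent.
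\end{abstract}

\section{Introduction}

Consider a real $(m\times n)$-matrix $A$ of rank $m<n$, scaled so that its singular values are $0<\sigma_1\leq\dots\leq\sigma_m=1$, and fix $0<\delta<1$. Yserentant \cite{Y1} studied how rarely the inequality
\begin{equation}\label{ineq}
\|Ax\|\geq\delta\,\|x\|
\end{equation}
between euclidean norms is violated. Put $a_i=\sigma_i^2-\delta^2$ for $i\leq m$ and $a_i=-\delta^2$ for $m<i\leq n$, and let
\[
X(t)=\prod_{i=1}^n(1+ta_i)^{-1/2},\qquad 0\leq t<t_\infty=1/|\min_i a_i|.
\]
His Theorem~4.1 says that a uniformly distributed direction violates \eqref{ineq} with probability at most $\min X$. His Theorem~4.4 derives from this the bound $\phi(\kappa\delta/\xi)^m$ for $\kappa\delta<\xi$, where $\kappa=1/\sigma_1$, $\xi=\sqrt{m/n}$, and $\phi(\vartheta)=\vartheta\exp((1-\vartheta^2)/2)$.

One often needs \eqref{ineq} for infinitely many vectors at once, for instance on a subspace or for all sparse vectors. Let therefore $K$ be a nonempty subset of the unit sphere and $U$ a uniformly distributed orthogonal matrix. We denote by $P(K)$ the probability that some $x\in UK$ violates \eqref{ineq}, and write $P_k$ if $K$ is the unit sphere of a $k$-dimensional subspace. These probabilities are governed by
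\[
h(u)=-2u\,\frac{X'(u)}{X(u)}=\sum_{i=1}^n\frac{ua_i}{1+ua_i},
\qquad d=\max_{0\leq u<t_\infty}h(u).
\]
The function $h$ is strictly concave, vanishes at zero, and tends to $-\infty$ at $t_\infty$. Its maximizer will be called $u_*$. For $l\geq0$ we set
\begin{equation}\label{rate}
I(l)=\frac12\int_0^{t_\infty}\!(h(u)-l)_+\frac{\mathrm du}{u},
\quad\text{so that}\quad
\mathrm e^{-I(l)}=\inf_{0<s<t<t_\infty}\Big(\frac ts\Big)^{l/2}\frac{X(t)}{X(s)}.
\end{equation}
For subspaces we prove, with an absolute constant $c>0$,
\begin{equation}\label{twosided}
c\,d^{-4}\,\mathrm e^{-I(k-1)}\leq P_k\leq\mathrm e^{-I(k-1)}.
\end{equation}
The upper bound holds for all $k$ and the lower one for $k\leq d$. As $\mathrm e^{-I(0)}=\min X$, the case $k=1$ of the upper bound is Yserentant's Theorem~4.1. His Theorem~4.4 is the case $k=1$ of the estimate
\[
P_k\leq\phi\Big(\frac{\kappa\delta}{\xi_k}\Big)^{m-k+1},\qquad
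\xi_k=\frac{\sqrt{m(n-k+1)}-\sqrt{(k-1)(n-m)}}{n},
\]
which we obtain for $k\leq m$ and $\kappa\delta<\xi_k$.

For a general set $K$, the dimension is replaced by the quantities
\[
w^2=\E\sup_{x\in K}(g\cdot x)^2,\qquad
M(\mu)=\E\sup_{x\in K}\exp\Big(\frac\mu2(g\cdot x)^2\Big),\quad 0\leq\mu<1,
\]
where $g$, as throughout, is a standard Gaussian vector. For a subspace, $w^2=k$ and $M(1-s/t)=(t/s)^{k/2}$. We show that $P(K)$ is bounded by $M(1-s/t)X(t)/X(s)$ up to an explicit factor, without any convexity assumption. In particular,
\begin{equation}\label{width}
P(K)\leq(6n^4)^{\lceil\sqrt m\,\rceil}\exp\Big(-\frac12\big(\sqrt d-w\big)^2\Big)
\qquad\text{if }w^2<d.
\end{equation}
This is informative once $(\sqrt d-w)^2$ is large compared with $\sqrt m\ln n$, as happens when $m$, $n$, and $d-w^2$ grow proportionally. The threshold $d$ is essentially optimal for every matrix, since $P_k\geq c\,(d+8)^{-4}$ for $k\geq d+8$.

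Later work on the distribution of $\|Ax\|$ for a single direction includes \cite{Y2} and, in the language of Dirichlet sums, the Gaussian bounds in \cite{BMNTV}. The model for \eqref{width} is Gordon's theorem \cite{Gordon} for Gaussian matrices. His escape theorem, like the conic integral geometry in \cite{ALMT}, also locates thresholds for random subspaces. Tropp \cite{Tropp} compares random orthonormal frames with Gaussian matrices up to a factor in the norm. The closest predecessor of \eqref{width} is due to Thrampoulidis and Hassibi \cite{TH}, who bound $\inf_K\|AUx\|$ asymptotically when $A$ is an orthogonal projection. We know of no earlier bound that reaches the threshold $d$ for arbitrary singular values and arbitrary sets.

The closest predecessor of \eqref{twosided} is the large deviation principle for extreme eigenvalues of indefinite Wishart matrices, predicted by Maillard \cite{Maillard} and proved by Husson and McKenna \cite{HM}; see also \cite{Stojnic} for the classical ensembles. It requires proportionally growing dimensions and a converging spectrum without outliers. The exponent \eqref{rate} is the finite-dimensional counterpart of their rate function. The new point in \eqref{twosided} is that it holds in every dimension and for every spectrum, with prefactor one from above and a polynomial prefactor from below.

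\section{Random subspaces and first estimates}
\label{sec2}

All our upper bounds rest on one inequality for cones. For convex cones, inequalities of this type follow from the Crofton and Steiner formulas \cite{ALMT}, \cite{MT}. Our cones are not convex. We remove one random direction at a time and bound a maximum by a total variation, as in Rice's method \cite{AW}.

\begin{lemma}\label{cone}
Let $C\subseteq\R^n$ be nonempty, closed, and invariant under multiplication by real numbers. If $F$ is a uniformly distributed subspace of dimension $k\geq1$ and $\lambda>0$, then
\[
\Prob(F\cap C\neq\{0\})\leq(1+\lambda)^{(k-1)/2}\,\Psi(C),\qquad
\Psi(C)=\E\exp\Big(-\frac\lambda2\dist(g,C)^2\Big).
\]
\end{lemma}

\begin{proof}
Let $\varrho=\dist(\cdot,C)$, let $\eta$ be an independent copy of $g$, and let $C_\eta$ be the closure of $C+\R\eta$. If $\eta\notin C$, the Lipschitz function $\psi(\tau)=\exp(-\lambda\varrho(g+\tau\eta)^2/2)$ vanishes at $\pm\infty$, since $\varrho(g+\tau\eta)\geq|\tau|\varrho(\eta)-\|g\|$. In this case
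\[
\exp\Big(-\frac\lambda2\dist(g,C_\eta)^2\Big)=\sup\psi\leq\frac12\int|\psi'(\tau)|\dd\tau.
\]
For fixed $\tau$, the vectors $x=(g+\tau\eta)/\sqrt{1+\tau^2}$ and $y=(\eta-\tau g)/\sqrt{1+\tau^2}$ are independent and standard Gaussian. If $x\in C$, then $\psi'(\tau)=0$. At almost all $x\notin C$, the homogeneous function $\varrho$ is differentiable with $\|\nabla\varrho(x)\|=1$ and $x\cdot\nabla\varrho(x)=\varrho(x)$, and
\[
|\psi'(\tau)|=\lambda\varrho(x)\,\big|\tau\varrho(x)+y\cdot\nabla\varrho(x)\big|\,
\exp\Big(-\frac\lambda2(1+\tau^2)\varrho(x)^2\Big).
\]
We integrate over $y$, then over $v=\tau\varrho(x)$, and then over $x$. For a standard normal variable $\gamma$, one has $\lambda\int\E|v+\gamma|\,\mathrm e^{-\lambda v^2/2}\dd v=2\sqrt{1+\lambda}$. Therefore
\begin{equation}\label{step}
\E\big[\Psi(C_\eta);\,\eta\notin C\big]\leq\sqrt{1+\lambda}\,\big(\Psi(C)-\Prob(\eta\in C)\big).
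\end{equation}

Let $Q_k(C)$ be the probability that a nontrivial linear combination of $k$ independent Gaussian vectors lies in $C$. This is the probability to be estimated. Clearly $Q_1(C)\leq\Psi(C)$, and
\[
Q_k(C)\leq\Prob(\eta\in C)+\E\big[Q_{k-1}(C_\eta);\,\eta\notin C\big].
\]
The claim follows from \eqref{step} by induction on $k$.
\end{proof}

By the singular value decomposition, $P(K)$ is the probability that $\sum a_i(Ux)_i^2<0$ for some $x\in K$. The squared distance to the corresponding cone can be bounded from below by a sum of univariate terms.

\begin{theorem}\label{upper}
For $1\leq k\leq n$, one has $P_k\leq\mathrm e^{-I(k-1)}$.
\end{theorem}

\begin{proof}
Let $C=\{y\mid\sum a_iy_i^2\leq0\}$ and $0<s<t<t_\infty$. Then
\[
\dist(x,C)^2\geq\min_{y\in\R^n}\sum_{i=1}^n\big((x_i-y_i)^2+sa_iy_i^2\big)
=\sum_{i=1}^n\frac{sa_i}{1+sa_i}\,x_i^2.
\]
For $\lambda=t/s-1$, Gaussian integration gives $\Psi(C)\leq X(t)/X(s)$. Now apply Lemma~\ref{cone} and \eqref{rate}.
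\end{proof}

For an orthogonal projection and $\delta^2=y<m/n$, the function $h$ is
\begin{equation}\label{hy}
h_y(u)=n-\frac{m}{1+u(1-y)}-\frac{n-m}{1-uy},\qquad 0\leq u<1/y.
\end{equation}
The two denominators, weighted by $y$ and $1-y$, add up to one. The Cauchy--Schwarz inequality and its equality case thus give
\begin{equation}\label{dproj}
\max h_y=\big(\sqrt{m(1-y)}-\sqrt{(n-m)y}\,\big)^2
=n\sin^2\big(\arcsin\sqrt{m/n}-\arcsin\sqrt y\,\big).
\end{equation}
Comparison with this case leads to a bound in closed form.

\begin{theorem}\label{explicit}
Let $\sigma>0$ and $m_\sigma=\sum_{i\leq m}\min(\sigma_i^2/\sigma^2,1)$. Assume $l=k-1<m_\sigma$ and put
\[
\xi_\pm=\frac{\sqrt{m_\sigma(n-l)}\pm\sqrt{l(n-m_\sigma)}}{n}.
\]
If $\delta<\sigma\xi_-$, then $P_k\leq\phi\big(\delta/(\sigma\xi_-)\big)^{m_\sigma-l}$.
\end{theorem}

\begin{proof}
In this proof $m$ stands for the real number $m_\sigma$, also in \eqref{hy} and \eqref{dproj}. Put $x=\delta^2/\sigma^2$ and divide the $a_i$ by $\sigma^2$, which does not change $I$. Each term of $h$ is an increasing and concave function of $\sigma_i^2/\sigma^2$. Comparing it with its chord over $[0,1]$, we get $h\geq h_x$. The substitution $u=1/(z+x)$ yields
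\[
2I(l)\geq\int_0^\infty f(z,x)_+\dd z,\qquad
f(z,y)=\frac{n-l}{z+y}-\frac m{z+1}-\frac{n-m}z.
\]
As $\partial_yf=-(n-l)/(z+y)^2$, Fubini's theorem shows that
\[
2I(l)\geq(n-l)\int_x^{\xi_-^2}\big|\{u\in(0,1/y)\mid h_y(u)>l\}\big|\dd y,
\]
where the bars denote length. Since $\xi_-=\sin(\arcsin\sqrt{m/n}-\arcsin\sqrt{l/n})$, the function $h_y-l$ has by \eqref{dproj} two zeros in $[0,1/y)$ if $y<\xi_-^2$. They solve
\[
(n-l)y(1-y)\,u^2-\big(m-l-(n-2l)y\big)u+l=0,
\]
an equation with discriminant $n^2(\xi_-^2-y)(\xi_+^2-y)$. Because $n\xi_-\xi_+=m-l$,
\[
2I(l)\geq\int_x^{\xi_-^2}\frac{n\sqrt{(\xi_-^2-y)(\xi_+^2-y)}}{y(1-y)}\dd y
\geq(m-l)\int_x^{\xi_-^2}\Big(1-\frac y{\xi_-^2}\Big)\frac{\mathrm dy}y.
\]
The last expression equals $-2(m-l)\ln\phi(\sqrt x/\xi_-)$, and Theorem~\ref{upper} applies.
\end{proof}

The choice $\sigma=\sigma_1$ gives the estimate announced in the introduction. For $\sigma=1$ the condition number disappears, and $m_\sigma$ is the squared Frobenius norm of $A$.

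\section{Estimates for arbitrary sets of vectors}
\label{sec3}

For general sets we work with ellipsoids instead of cones. For $c\in(0,\infty)^N$ and a finite set $Y\subset\R^N$, let
\begin{gather*}
E(c)=\Big\{y\;\Big|\;\sum_{i=1}^N\frac{y_i^2}{c_i}<1\Big\},\qquad
V(c)=\prod_{i=1}^N(1+c_i)^{1/2},\\
\Phi_N(Y)=\E\max_{y\in Y}\big(1+\|y\|^2-(\theta\cdot y)^2\big)^{-N/2},
\end{gather*}
where $\theta$ is uniformly distributed on the unit sphere and $\Phi_N(\emptyset)=0$. Let $Q(Y,c)$ be the probability that $UY$ meets $E(c)$, with $U$ now of size $N$. We compare it with $V(c)\Phi_N(Y)$. Ellipsoids with two different axes, which correspond to orthogonal projections, come first.

\begin{lemma}\label{sphere}
Let $c$ have $k$ entries $\alpha$ and $N-k$ entries $\beta<\alpha$, where $0<k<N$. If all points of $Y$ have the same norm $R$ and $\beta\leq R^2\leq\alpha$, then
\[
Q(Y,c)\leq\Big(\frac{1+\beta}{1+\alpha}\Big)^{1/2}V(c)\,\Phi_N(Y).
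\]
\end{lemma}

\begin{proof}
Define $\omega_0\in[0,\pi/2]$ by $\alpha^{-1}\cos^2\omega_0+\beta^{-1}\sin^2\omega_0=R^{-2}$, and let $C$ be the cone of all vectors within the angle $\omega_0$ of $Y\cup-Y$. If $UY$ meets $E(c)$, the $k$-dimensional span of the long axes of $U^{-1}E(c)$ meets $C$ nontrivially. Let $\omega$ be the angle between $\theta$ and $Y\cup-Y$, and let $\psi=(\omega-\omega_0)_+$. Lemma~\ref{cone} with $1+\lambda=(1+\alpha)/(1+\beta)$ gives, after integration over $\|g\|$,
\[
Q(Y,c)\leq(1+\lambda)^{(k-1)/2}\,\E\,(1+\lambda\sin^2\psi)^{-N/2}.
\]
By the Cauchy--Schwarz inequality,
\[
R^2\sin^2\omega\leq R^2(\sin\psi\cos\omega_0+\cos\psi\sin\omega_0)^2
\leq\alpha\sin^2\psi+\beta\cos^2\psi.
\]
Thus $1+R^2\sin^2\omega\leq(1+\beta)(1+\lambda\sin^2\psi)$, and the expectation is at most $(1+\beta)^{N/2}\Phi_N(Y)$.
\end{proof}

Projected points have different norms. We allow for this by a decomposition into shells.

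\begin{lemma}\label{shells}
If the entries of $c$ take at most two values, then $Q(Y,c)\leq2N\,V(c)\Phi_N(Y)$ for every finite set $Y$. If they take only one value, the factor $2N$ can be omitted.
\end{lemma}

\begin{proof}
Let $\beta\leq\alpha$ be these values. If $\|y\|^2\leq\beta$ for some $y\in Y$, then $V(c)\Phi_N(Y)\geq1$. Points with $\|y\|^2\geq\alpha$ can be discarded. This settles the case $\alpha=\beta$, and otherwise we may assume $\beta<\|y\|^2<\alpha$ on $Y$.

Put $x=\ln((1+\alpha)/(1+\beta))$ and $1+R_j^2=(1+\beta)\mathrm e^{j/N}$. For the integers $0\leq j\leq Nx$, let $Y_j$ consist of the points $R_jy/\|y\|$ with $y\in Y$ and $R_j\leq\|y\|<R_{j+1}$. If $UY$ meets $E(c)$, so does one of the sets $UY_j$. The rescaling reduces $1+\|y\|^2-(\theta\cdot y)^2$ at most by the factor $\mathrm e^{1/N}$, so that $\Phi_N(Y_j)\leq\sqrt{\mathrm e}\,\Phi_N(Y)$. The claim follows from Lemma~\ref{sphere} and $\sqrt{\mathrm e}\,(1+Nx)\mathrm e^{-x/2}\leq2N$.
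\end{proof}

The eigenspaces of a general ellipsoid can now be removed one after another. This works because the functional $\Phi$ of the remaining set is itself an integral of probabilities to which Lemma~\ref{shells} applies.

\begin{lemma}\label{blocks}
Let $N\leq n$. If the entries of $c$ take at most $r+1$ values and $1+c_i\leq b$ for all $i$, then for every finite set $Y$
\[
Q(Y,c)\leq\Gamma^{\,r}\,V(c)\,\Phi_N(Y),\qquad\Gamma=6\,n^{5/2}b^{1/2}.
\]
\end{lemma}

\begin{proof}
We use induction on $r$. The case of a single value is covered by Lemma~\ref{shells}. Otherwise write $c=(c',\alpha,\dots,\alpha)$, where $c'$ has $N'=N-k\geq1$ entries, which take at most $r$ values. Discarding points that can never lie in $E(c)$, we may assume $1+\|y\|^2\leq b$ on $Y$. Split $Uy=(y',y'')\in\R^{N'}\times\R^k$ and set
\[
Y'=\big\{(1-\|y''\|^2/\alpha)^{-1/2}\,y'\;\big|\;y\in Y,\ \|y''\|^2<\alpha\big\}.
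\]
Then $UY$ meets $E(c)$ if and only if $Y'$ meets $E(c')$. The distribution of $Y'$ is orthogonally invariant. The induction hypothesis therefore gives
\begin{equation}\label{b1}
Q(Y,c)\leq\Gamma^{\,r-1}V(c')\,\E\,\Phi_{N'}(Y')
=\Gamma^{\,r-1}V(c')\,\E\,(1+Z)^{-N'/2},
\end{equation}
where $Z$ is the squared distance of $Y'$ from the first coordinate axis, and $Z=\infty$ if $Y'$ is empty.

For $L>0$, the event $Z<L$ occurs if and only if
\[
\frac1L\sum_{i=2}^{N'}(Uy)_i^2+\frac1\alpha\sum_{i>N'}(Uy)_i^2<1
\]
for some $y\in Y$. Condition on the first row $\vartheta$ of $U$ and let $Y_\vartheta$ be the projection of $Y$ onto $\vartheta^\perp$. The other rows form a uniformly distributed orthonormal basis of $\vartheta^\perp$. By Lemma~\ref{shells} in dimension $N-1$,
\[
\Prob(Z<L)\leq2N(1+L)^{(N'-1)/2}(1+\alpha)^{k/2}\,\E\,\Phi_{N-1}(Y_\vartheta).
\]
Integration against $\frac12N'(1+L)^{-N'/2-1}$ over $L>0$ yields
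\begin{equation}\label{b2}
\E\,(1+Z)^{-N'/2}\leq2N^2(1+\alpha)^{k/2}\,\E\,\Phi_{N-1}(Y_\vartheta).
\end{equation}

The last expectation equals $\E\,(1+Z_0)^{-(N-1)/2}$, where $Z_0\leq b-1$ is the squared distance of $Y$ from a uniformly distributed two-dimensional subspace. Fix this plane and a nearest point $y\in Y$, and choose $\theta$ uniformly on the unit circle of the plane. Then $\|y\|^2-(\theta\cdot y)^2\leq Z_0+b\sin^2\varphi$ with a uniformly distributed angle $\varphi$. The event $b\sin^2\varphi\leq(1+Z_0)/N$ has probability at least $\frac2\pi\sqrt{(1+Z_0)/(Nb)}$. Hence
\begin{equation}\label{b3}
\Phi_N(Y)\geq\frac{2}{\pi\sqrt{\mathrm eNb}}\;\E\,(1+Z_0)^{-(N-1)/2}.
\end{equation}
As $\pi\sqrt{\mathrm e}<6$, the estimates \eqref{b1}, \eqref{b2}, and \eqref{b3} complete the induction.
\end{proof}

It remains to translate this back and to reduce the number of distinct axes by rounding.

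\begin{theorem}\label{sets}
Let $A$ have $r$ distinct singular values. Put $\nu=0$ if $r=1$ and $\nu=\min(r,\lceil\sqrt m\,\rceil)$ otherwise. For every nonempty subset $K$ of the unit sphere and all $0<s<t<t_\infty$,
\begin{equation}\label{main}
P(K)\leq\big(6n^{5/2}b\big)^\nu\,M\Big(1-\frac st\Big)\frac{X(t)}{X(s)},
\qquad b=\frac{t}{s\,(1-t/t_\infty)}.
\end{equation}
If $w^2<d$, then
\begin{equation}\label{main2}
P(K)\leq(6n^4)^\nu\exp\Big(-\frac12\big(\sqrt d-w\big)^2\Big).
\end{equation}
\end{theorem}

\begin{proof}
The violation of \eqref{ineq} is an open condition. Exhausting a countable dense subset of $K$, we may therefore assume in \eqref{main} that $K$ is finite. Put $R^2=t/s-1$, $Y=RK$, and $c_i=R^2/(1+ta_i)$. For a unit vector $x$, the point $Rx$ lies in $E(c)$ if and only if $\sum a_ix_i^2<0$. Thus $P(K)=Q(Y,c)$. Moreover, $1+c_i\leq b$, and
\[
V(c)=\Big(\frac ts\Big)^{n/2}\frac{X(t)}{X(s)},\qquad
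\Phi_n(Y)=\Big(\frac st\Big)^{n/2}M\Big(1-\frac st\Big),
\]
the latter by integration over $\|g\|$ in the definition of $M$. For $r=1$, Lemma~\ref{sphere} gives \eqref{main}. In general, Lemma~\ref{blocks} gives it with the exponent $r$.

To get the exponent $q=\lceil\sqrt m\,\rceil$, sort $c_1,\dots,c_m$ decreasingly, divide them into consecutive groups of $q$ entries, the last possibly shorter, and replace each entry by the largest one in its group. This enlarges the ellipsoid and leaves at most $q+1$ values among all $n$ entries. For $q<i\leq m$ the new $c_i$ is at most the old $c_{i-q}$, so $V(c)$ grows at most by the factor $b^{q/2}$. Lemma~\ref{blocks} now yields \eqref{main}.

For \eqref{main2} we use Herbst's argument \cite{Ledoux}. The function $H(g)=\sup_K|g\cdot x|$ is $1$-Lipschitz. The Gaussian logarithmic Sobolev inequality $\operatorname{Ent}(f^2)\leq2\,\E\|\nabla f\|^2$, applied to $f=\exp(\mu H^2/4)$, shows that $\Lambda=\ln M$ satisfies $\mu(1-\mu)\Lambda'\leq\Lambda$. Hence $(1-\mu)\Lambda(\mu)/\mu$ is nonincreasing, and
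\[
M(1-s/t)\leq\exp\big((t/s-1)\,w^2/2\big).
\]
Choose $t=u_*$ and $s=tw/\sqrt d$. By concavity $h(u)\geq d\,u/t$ for $u\leq t$, so that $X(t)/X(s)\leq\exp(-(1-s/t)\,d/2)$. The two exponents add up to $-(\sqrt d-w)^2/2$. Finally, $w\geq1$ and $1/(1-t/t_\infty)\leq\sum1/(1+ta_i)=n-d$ imply $b\leq n^{3/2}$.
\end{proof}

The prefactor can be traded for the condition number. If $\Pi$ is the orthogonal projection onto the row space of $A$, then $\|Ax\|\geq\sigma_1\|\Pi x\|$. For $\kappa\delta<\sqrt{m/n}$, the case $r=1$ and \eqref{dproj} therefore give
\[
P(K)\leq\exp\Big(-\frac12\Big(\sqrt{m(1-\kappa^2\delta^2)}-\kappa\delta\sqrt{n-m}-w\Big)_+^2\Big).
\]
We do not know whether \eqref{main} and \eqref{main2} hold with $\nu=0$ for all matrices.

\section{On the sharpness of the estimates}
\label{sec4}

We now prove the lower bounds for subspaces. In this section $a$ may be any vector with a negative entry. Let $D=\operatorname{diag}(a)$, and let $P_k$ be the probability that $G^\T DG$ has a negative eigenvalue, where $G$ is a standard Gaussian matrix with $k$ columns. The range of $G$ is uniformly distributed, so this agrees with the earlier definition. For a symmetric matrix $B$ and a standard Gaussian matrix $G$ with $l$ columns, put
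\[
F_l(B)=\E\big[\det(G^\T BG);\ G^\T BG\text{ is positive definite}\big],\qquad F_0(B)=1.
\]
For positive semidefinite $B$, the next lemma is a capacity estimate of the kind introduced by Gurvits \cite{Gurvits}, and \eqref{mode} is a form of Darroch's theorem \cite{Darroch}. We need both for indefinite matrices.

\begin{lemma}\label{det}
Let $B$ have the eigenvalues $b_i$ and let $p(u)=\prod(1+ub_i)$. Suppose that $u_0>0$, that all $1+u_0b_i$ are positive, and that $h_B(u)=up'(u)/p(u)$ satisfies $h_B(u_0)>l$. Then, with $0^0=1$,
\[
F_l(B)\geq\Big(\frac l{\mathrm e}\Big)^l\inf_{0<u\leq u_0}\frac{p(u)}{u^l}.
\]
\end{lemma}

\begin{proof}
The case $l=0$ is trivial. Let $e_j$ be the elementary symmetric functions of the $b_i$, and $e_j^i$ those with $b_i$ omitted. Then $e_j=e_j^i+b_ie_{j-1}^i$ and $\sum_ib_ie_{j-1}^i=je_j$. Newton's inequalities for real numbers \cite{HLP} imply $je_j^2\geq(j+1)e_{j-1}e_{j+1}$ and, applied with $b_i$ omitted,
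\begin{equation}\label{newton}
b_i\big(e_je_{j-1}^i-e_{j-1}e_j^i\big)=b_i^2\big((e_{j-1}^i)^2-e_{j-2}^ie_j^i\big)\geq0.
\end{equation}
Suppose that $e_{j-1},e_j>0$ and that $u_j=e_{j-1}/e_j$ satisfies $1+u_jb_i>0$ for all $i$. Then \eqref{newton} says $u_jb_i/(1+u_jb_i)\leq b_ie_{j-1}^i/e_j$, and summation gives
\begin{equation}\label{mode}
h_B(u_j)\leq j.
\end{equation}

We claim that $u_0e_j>e_{j-1}>0$ for $1\leq j\leq l$. Multiply the negative $b_i$ by $\tau\in[0,1]$, which preserves the hypotheses. At $\tau=0$, more than $l$ eigenvalues are positive and $h_B$ increases, so the claim follows from \eqref{mode}. If $e_{j-1}>0$ for all $\tau$, then \eqref{mode} excludes $u_0e_j=e_{j-1}$ for every $\tau$. Continuity and induction on $j$ prove the claim.

Next let $E_j=j!\,e_j=p^{(j)}(0)$ and $\rho=E_l/E_{l-1}=l/u_l$. By Newton's inequalities, $E_j\leq E_l\rho^{j-l}$ for $j\leq l$. The polynomial $p^{(j)}$ has only real zeros and is therefore log-concave on the largest interval $J_j=[0,z_j)$ on which it is positive. We show that
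\begin{equation}\label{deriv}
p^{(j)}(u)\leq E_l\,\rho^{j-l}\mathrm e^{\rho u},\qquad u\in J_j,\quad j=l-1,\dots,0.
\end{equation}
For $j=l-1$ this is the tangent bound for the logarithm. If \eqref{deriv} holds for $j+1$, that bound is valid on all of $J_j$, since $p^{(j+1)}\leq0$ on $J_j\setminus J_{j+1}$ by log-concavity. Integration gives \eqref{deriv} for $j$. With $j=0$ and $u=u_l<u_0$ we obtain $E_l\geq(l/\mathrm e)^lp(u_l)/u_l^l$.

It remains to prove $F_l(B)\geq l!\,e_l$ whenever $e_1,\dots,e_l>0$. We use induction on $l$ and take $B$ diagonal. Let $g$ be the first column of $G$ and $q_j=\sum_ib_ie_j^ig_i^2$. By \eqref{newton}, $q_{j-1}/e_{j-1}\geq q_j/e_j$ for $j\leq l$, so $q_{l-1}>0$ implies $q_0,\dots,q_{l-1}>0$. On this event, let $B'=B-Bgg^\T B/q_0$. The determinant formula for rank one updates shows that $B'$ has the elementary symmetric functions $q_j/q_0$. Taking the Schur complement of the first entry of $G^\T BG$, we conclude that
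\[
F_l(B)\geq\E\big[q_0F_{l-1}(B');\,q_{l-1}>0\big]\geq(l-1)!\,\E\,(q_{l-1})_+\geq l!\,e_l.
\]
This completes the proof.
\end{proof}

The link to $P_k$ is a one-sided form of the Kac--Rice formula \cite{AW}, which we derive directly.

\begin{lemma}\label{kacrice}
Let $l=k-1$, let $\Pi$ be the orthogonal projection onto $(Dg)^\perp$, and let $B_g=\Pi D\Pi$. Then
\[
P_k\geq C_l\,\E\big[\|Dg\|^{-l}F_l(B_g);\ g^\T Dg<0\big],\qquad
C_l=\frac{\sqrt\pi}{2^{l/2}\,\Gamma((l+1)/2)}.
\]
\end{lemma}

\begin{proof}
For $l=0$ equality holds. Let $l\geq1$, and let $\mathcal E_\varepsilon$ be the event that the least eigenvalue of $G^\T DG$ is negative and simple and has an eigenvector $(1,v)$ with $\|v\|<\varepsilon$. Denote by $V_\varepsilon$ the volume of the $\varepsilon$-ball in $\R^l$ and by $|S^l|$ the area of the unit sphere in $\R^k$. By orthogonal invariance,
\[
\limsup_{\varepsilon\to0}\Prob(\mathcal E_\varepsilon)/V_\varepsilon\leq2P_k/|S^l|.
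\]
Write $G=(g,G_1)$, $\lambda=g^\T Dg$, $W=G_1^\T B_gG_1$, and $\zeta=G_1^\T Dg/\|Dg\|$. The vector $\zeta$ is standard Gaussian and independent of $(g,\Pi G_1)$. Fix the latter pair such that $\lambda<0$ and $W$ is positive definite. Then
\[
G^\T DG=\begin{pmatrix}\lambda&\|Dg\|\,\zeta^\T\\ \|Dg\|\,\zeta&W+O(\|\zeta\|)\end{pmatrix}.
\]
For small $\zeta$ the least eigenvalue is negative and simple, and $v$ is a smooth function of $\zeta$ with $v(0)=0$ and $v'(0)=-\|Dg\|(W-\lambda)^{-1}$. The conditional probability of $\mathcal E_\varepsilon$, divided by $V_\varepsilon$, thus has a limit inferior of at least $(2\pi)^{-l/2}\|Dg\|^{-l}\det W$. Fatou's lemma gives the claim, since $C_l=\frac12|S^l|(2\pi)^{-l/2}$.
\end{proof}

We also use Yamazato's theorem \cite{Yamazato} that every self-decomposable distribution on the real line is unimodal. Gamma distributions are self-decomposable, and so is therefore every real linear combination of independent squared standard normal variables.

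\begin{theorem}\label{lower}
There is an absolute constant $c>0$ such that
\[
P_k\geq c\,d^{-4}\,\mathrm e^{-I(k-1)}\quad\text{for }1\leq k\leq d,\qquad
P_k\geq c\,(d+8)^{-4}\quad\text{for }k\geq d+8.
\]
\end{theorem}

\begin{proof}
Let $k\leq d$, $l=k-1$, $p=X^{-2}$, and $\mu_i(u)=ua_i/(1+ua_i)$. Choose $s<u_*<t$ with $h(s)=h(t)=l+1/2$. We shall twice use the following fact. If $\mu_i<1$ and $y_i\geq0$, and if $\mu_i^2\leq y_i\leq1$ whenever $\mu_i>1/2$, then
\begin{equation}\label{integer}
\dist\Big(\sum y_i,\mathbb Z\Big)\leq6\sum y_i\min(1,1-\mu_i).
\end{equation}
To see it, round $y_i$ to one if $\mu_i>1/2$ and to zero otherwise.

We first show that
\begin{equation}\label{flat}
p(u)\,u^{-l}\min(1,s/u)\geq\mathrm e^{-5}p(s)\,s^{-l},\qquad0<u\leq u_*.
\end{equation}
For $v\leq u_*/2$ and $\mu_i=\mu_i(v)$, we have $|\mu_i|<1$ and
\[
vh'(v)\geq vh'(v)-vh'(2v)=\sum\mu_i^2(1-\mu_i)\frac{2+\mu_i}{(1+\mu_i)^2}
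\geq\frac34\sum\mu_i^2(1-\mu_i).
\]
Since $h(v)=\sum\mu_i^2+vh'(v)$, \eqref{integer} gives $\dist(h(v),\mathbb Z)\leq9vh'(v)$. The logarithmic derivative of the left-hand side of \eqref{flat} is $(h-l)/u$ for $u<s$ and $(h-l-1)/u$ for $u>s$. On moving away from $s$, its logarithm can therefore drop at most by the integral of $\dist(h(v),\mathbb Z)/v$ over a subinterval of $(0,u_*]$ on which $h$ increases by $1/2$. This integral is at most $9/2+(\ln2)/2<5$, which proves \eqref{flat}.

From now on let $\mu_i=\mu_i(s)$ and $\nu_i=\mu_i(t)$. By Cramer's rule,
\[
\det(1+uB_g)=p(u)\,\omega(u),\qquad
\omega(u)=\frac1{\|Dg\|^2}\sum\frac{a_i^2g_i^2}{1+ua_i}.
\]
The matrix $1+u_*B_g$ is positive definite, and $(u\omega)'>0$ implies $h_{B_g}(u_*)>d-1\geq l$. Furthermore $1/(1+ua_i)\geq\min(1,s/u)\min(1,1-\mu_i)$. Lemma~\ref{det} and \eqref{flat} yield
\[
F_l(B_g)\geq\mathrm e^{-5}\Big(\frac l{\mathrm es}\Big)^lp(s)\,\frac\Omega Y,
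\]
where $Y=st\|Dg\|^2$ and $\Omega=st\sum a_i^2g_i^2\min(1,1-\mu_i)$. Put $Z=(s+t)\,g^\T Dg$. In Lemma~\ref{kacrice} we substitute $g_i=\gamma_i/\sqrt{(1+sa_i)(1+ta_i)}$, so that $\|\gamma\|^2=\|g\|^2+Z+Y$. With $\gamma$ now standard Gaussian, this gives
\[
P_k\geq\mathrm e^{-5}C_l\Big(\frac l{\mathrm e}\Big)^l\Big(\frac ts\Big)^{l/2}\frac{X(t)}{X(s)}\;
\E\big[\mathrm e^{Y/2}Y^{-l/2-1}\,\mathrm e^{Z/2}\,\Omega;\ Z<0\big].
\]
The function $\mathrm e^{Y/2}Y^{-l/2-1}$ is at least $(\mathrm e/(l+2))^{l/2+1}$. By Stirling's formula and \eqref{rate},
\begin{equation}\label{almost}
P_k\geq\frac{c_1}k\,\mathrm e^{-I(l)}\;\E\big[\Omega;\ -1<Z<0\big].
\end{equation}
Here and below, $c_1,c_2,\dots$ are positive absolute constants.

We have $Z=\sum z_i\gamma_i^2$ with
\[
z_i=\mu_i+\nu_i-2\mu_i\nu_i=\frac{t+s}{t-s}\,(\nu_i-\mu_i).
\]
Thus $\sum z_i=0$ and $\sum\mu_i\nu_i=l+1/2$. As $\Omega=\sum\mu_i\nu_i\min(1,1-\mu_i)\gamma_i^2$, \eqref{integer} gives $\E\,\Omega\geq1/12$. From
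\[
\sum\frac{\nu_i^2}{2-\nu_i}=2h(t/2)-h(t)\leq2d
\]
we get $\|\nu\|\leq2d+2$. Since $|\mu_i|\leq|\nu_i|$ and $\mu_i\nu_i\geq0$, it follows that $0<\|z\|\leq10d$.

The variable $Z/\|z\|$ has mean zero, variance two, and fourth moment at most $60$. By H\"older's inequality, its positive and its negative part have mean at least $0.18$. By the Cauchy--Schwarz and Markov inequalities, it thus lies in each of the intervals $\pm[0.09,20]$ with probability at least $c_2$. Its density is unimodal and consequently at least $c_2/20$ between these intervals. Hence $\Prob(-1<Z<0)\geq c_3/d$.

Write $\Omega/\E\,\Omega=\sum\pi_i\gamma_i^2$, where $\pi_i\geq0$ and $\sum\pi_i=1$. The exponential Markov inequality gives
\[
\Prob(\Omega\leq\varepsilon\,\E\,\Omega)\leq\sqrt{\mathrm e}\,\prod(1+\pi_i/\varepsilon)^{-1/2}\leq\sqrt{\mathrm e\varepsilon}.
\]
With $\sqrt{\mathrm e\varepsilon}=c_3/(2d)$, the expectation in \eqref{almost} is therefore at least $c_4/d^3$. This proves the first estimate.

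For the second, choose $u_0\in(0,t_\infty)$ with $u_0h'(u_0)=-4$ and append sixteen entries $1/u_0$ to $a$. This adds a positive semidefinite matrix to $G^\T DG$ and cannot increase $P_k$. The new function $\tilde h(u)=h(u)+16u/(u+u_0)$ has its maximum $\tilde d\leq d+8$ at $u_0$. The concavity of $h$ gives
\[
\tilde h(vu_0)\leq\tilde d-\frac{4(v-1)^2}{v+1}.
\]
Taking $v=0$ shows $\tilde d\geq4$. For $\tilde k=\lfloor\tilde d\rfloor\leq k$, the difference $\tilde h(vu_0)-(\tilde k-1)$ is at most two and is positive only if $1/5<v<5/2$. The new exponent thus satisfies $\tilde I(\tilde k-1)<3$. Since $P_k$ is nondecreasing in $k$, the first estimate for $\tilde k$ finishes the proof.
\end{proof}

Theorems~\ref{upper} and~\ref{lower} together give \eqref{twosided}. They show that the exponent for subspaces is exact up to $O(\ln 2d)$ when $k\leq d$, and that a bound in terms of $w$ alone cannot remain exponentially small beyond $w^2=d+O(1)$. For an individual set $K$ that does not come from a subspace, we claim no lower bound.

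Finally, the proofs of Theorems~\ref{upper}, \ref{sets}, and~\ref{lower} remain valid when every $a_i$ is replaced by $-a_i$, with $X$, $h$, $d$, $I$, and $t_\infty$ redefined accordingly. These theorems then estimate the probability that $\|Ax\|>\delta\|x\|$ somewhere on $UK$, the event treated for a single direction in \cite[Theorem~4.6]{Y1}.

\end{document}
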